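# Modest Interaction Suffices for Universally Truthful Auctions with Gross Substitutes, but Not with Submodular Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

How many rounds of interaction does a *truthful* combinatorial auction need? Suppose $m$ items are sold to bidders who speak simultaneously in each round and send polynomially many bits. Without incentives, $O(\log m)$ rounds give a polylogarithmic approximation to the welfare of subadditive bidders (Dobzinski, Nisan and Oren), and nearly that many are necessary (Assadi). Dobzinski, Nisan and Oren asked whether a truthful mechanism can achieve such a guarantee for XOS bidders.

We answer this question negatively. We also show that, for universally truthful mechanisms, the answer changes between gross substitutes and submodular valuations. With $m$ items, $m$ bidders, polynomial communication and the usual ex-post notion of truthfulness, we prove the following.

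- For **submodular** bidders, every universally truthful mechanism with $o(m^{1/160}/\log m)$ rounds has approximation ratio $\Omega(m^{1/160})$.
- For **XOS** bidders, every $r$-round mechanism that is merely *truthful in expectation* has ratio $\widetilde\Omega(m^{1/3}/r^{4/3})$.
- For **gross substitutes** bidders, there is a universally truthful mechanism with $O(\log m/\log\log m)$ rounds and polylogarithmic ratio.

## 1 Introduction

A seller has a set $M$ of $m$ items, and each of $n$ bidders has a private valuation $v_i:2^M\to\mathbb R_+$. The seller wants disjoint bundles $A_1,\dots,A_n$ of large *welfare* $\sum_i v_i(A_i)$. The valuations are too long to be sent in full, and bidders may lie about them.

Dobzinski, Nisan and Oren [9] proposed to measure the interaction in such a market by the number of rounds of simultaneous messages. For subadditive bidders who follow the protocol, they obtained an $\widetilde O(r\cdot m^{1/(r+1)})$-approximation with $r$ rounds and polynomial communication. Assadi [2] proved that the exponent must be $\Omega(1/r)$, even for XOS bidders. Without incentives, a polylogarithmic approximation therefore takes about $\log m$ rounds.

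Truthful mechanisms with polynomial communication also achieve polylogarithmic ratios, and better ones [11, 3, 23]. However, they post prices and approach the bidders one after another, so they may use as many rounds as there are bidders. Dobzinski, Nisan and Oren asked whether this is avoidable:

> "Can a truthful $k$-round algorithm guarantee poly-logarithmic approximation in $O(\log n)$ rounds for XOS valuations?"

Both [9] and [2] also single out submodular bidders as the next class to understand, and [9] adds gross substitutes.

### 1.1 Our Results and Techniques

We answer the question for universally truthful mechanisms on all three classes. For XOS bidders we also rule out truthfulness in expectation.

> **Main Result.** Consider markets with $m$ items and $m$ bidders, and mechanisms with polynomial communication.
>
> 1. For XOS bidders, an $r$-round mechanism that is truthful in expectation has ratio $\widetilde\Omega(m^{1/3}/r^{4/3})$ (Theorem 1).
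> 2. For submodular bidders, a universally truthful mechanism has ratio $\Omega(m^{1/160})$ unless it uses $\Omega(m^{1/160}/\log m)$ rounds (Theorem 2).
> 3. For gross substitutes bidders and every $r\ge1$, there is a universally truthful mechanism with $r+2$ rounds and ratio $O(r^2m^{1/r}\log^2m)$ (Theorem 3).

For submodular bidders, universal truthfulness thus raises the number of rounds needed for a polylogarithmic approximation from at most logarithmic to polynomial. The lower bounds assume nothing about the form of the mechanism. They do not use individual rationality, and the protocol need not compute the payments. We have not optimized the exponent $1/160$.

**An exchange principle.** Suppose two random valuations $v$ and $v'$ of a bidder have the same distribution, given the other bidders' valuations. Then they earn the same expected profit. By truthfulness, the bundle given to $v$ cannot on average be worth more to $v'$ than to $v$.

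We apply this to valuations with two parts. A large additive part carries almost all of the optimal welfare. A small part has negligible total value but a high value per item. An algorithm would ignore the small part. A truthful mechanism cannot, because exchanging a few items between the two parts would then raise the value of the bundle.

The small part is built on a binary tree with a hidden path. To satisfy it, a bidder must either find that path or receive items that are too scarce to go around. Finding the path takes many rounds, by round elimination in the style of [1, 2]. For XOS bidders this completes the proof.

**From XOS to submodular.** The XOS construction takes a maximum over exponentially many paths, which destroys submodularity. We instead let the bundle select a path, through pairs of item sets that act as *switches*.

The improving exchange must now reset the switches, so it depends on the bundle. For a deterministic mechanism, the profit is so concentrated that the exchange principle holds for exponentially many exchanges at once. We may therefore choose the exchange after seeing the bundle.

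**The mechanism.** Suppose a gross substitutes bidder gains nothing from being offered an item at a given price. She still gains nothing from it after further items are offered. She can therefore release it before she knows her final set of offers. This lets a posted-price sale proceed for all bidders in parallel.

### 1.2 Other Related Work

The closest lower bounds are those of [9, 2], which ignore incentives and so cannot go beyond logarithmically many rounds. With unrestricted rounds, constant-factor communication separations between truthful and non-truthful protocols are known for two XOS bidders [4] and in some settings with more bidders [22].

Polynomial lower bounds on the ratio are known for maximal-in-range mechanisms [20] and for value-query mechanisms [8, 13]. They are also known for deterministic mechanisms with dominant strategies in the communication game [12, 19], which is a stronger requirement than ex-post truthfulness.

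On the positive side, one round suffices for a truthful $O(\sqrt m)$-approximation for subadditive bidders [10]. For gross substitutes, VCG can be run with polynomial communication when rounds are unrestricted [18].

Several of our ingredients have precedents. The exchange principle is an averaged form of Rochet's cyclic monotonicity [21]. Dobzinski [8] and Dughmi and Vondrák [13] also argue directly from truthfulness without characterizing mechanisms, and [13] uses product-form valuations like our switches. The finality of rejections goes back to Kelso and Crawford [14]. The filtering in our mechanism resembles that of [6, 15], and we choose the price by the standard sampling step of [11, 3].

## 2 Preliminaries

**Notation.** We write $[a]=\{1,\dots,a\}$, $x_+=\max(x,0)$ and $S+j=S\cup\{j\}$. The function $\log$ has base 2, and $\mathbb I$ denotes mutual information. We use standard facts from [7], including this form of Pinsker's inequality: if $Z$ is independent of $W$, then the law of $(W,\Pi,Z)$ is within total variation distance $\sqrt{\mathbb I(\Pi;Z\mid W)}$ of the product of the laws of $(W,\Pi)$ and $Z$.

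**Concentration.** We use McDiarmid's inequality [17].

**Proposition 2.1.** *Let $f$ be a function of $m$ independent random variables, such that changing one variable changes $f$ by at most $c$. Then $\Pr(|f-\mathbb Ef|\ge t)\le2\exp(-2t^2/(mc^2))$.*

### 2.1 Combinatorial Auctions

All valuations are monotone and vanish on $\emptyset$. A valuation is:

- *XOS* if it is a maximum of additive valuations;
- *submodular* if $v(S+j)-v(S)$ is non-increasing in $S$;
- *gross substitutes* if, whenever $S$ is a utility-maximizing bundle at some item prices and some prices are raised, there is a new utility-maximizing bundle containing all items of $S$ whose price is unchanged.

Each class contains the next one [16]. The class XOS is closed under sums and maxima. We write $\mathrm{OPT}$ for the optimal welfare.

### 2.2 Communication Model and Truthfulness

In an *$r$-round protocol of cost $C$*, in each of $r$ rounds every bidder simultaneously writes $C$ bits on a public blackboard. The allocation is determined by the blackboard and the public coins. The protocol has *ratio* $\alpha$ if its expected welfare is at least $\mathrm{OPT}/\alpha$ on every profile. Throughout, $L=\lceil\log(mC)\rceil$.

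A *mechanism* is a protocol together with payments $p_i$. A deterministic mechanism is *truthful* if, for every profile, no bidder can increase $v_i(A_i)-p_i$ by acting as if she had another valuation from the class. A *universally truthful* mechanism is a distribution over deterministic truthful mechanisms. A mechanism is *truthful in expectation* if no bidder can increase the expectation of $v_i(A_i)-p_i$, over the coins, in this way. This is the weakest of the three requirements.

Fix the valuations of all bidders except $i$. Let $\pi(v)$ be the profit of bidder $i$ when her valuation is $v$ and she is honest, and let $A(v)$ be her bundle. A bidder with valuation $v'$ may act as $v$, so
$$v'(A(v))-v(A(v))\ \le\ \pi(v')-\pi(v).\tag{1}$$
Under truthfulness in expectation, (1) holds in expectation over the coins. This is the only consequence of truthfulness that our lower bounds use.

A lower bound extends to larger markets, by adding worthless items and bidders with the zero valuation.

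### 2.3 The Hidden Path Problem

Identify the edges of the complete binary tree of depth $h$ with the nonempty binary strings of length at most $h$. Fix a distribution $\nu$ on a finite set of labels.

> **Distribution $\mathcal P_h(\nu)$.**
>
> 1. Pick a uniform leaf $\sigma\in\{0,1\}^h$. Its prefixes are the *special edges*. The strings $\sigma_1\cdots\sigma_{t-1}(1-\sigma_t)$, for $t\in[h]$, are the *exit edges*.
> 2. For each exit edge $e$, draw one label from $\nu$, and let $X_i(e)$ be this label for all $i\in[n]$.
> 3. Draw all other labels $X_i(e)$ independently from $\nu$. Player $i$ receives $X_i$.

Each $X_i$ on its own is independent of $\sigma$. The path to any leaf other than $\sigma$ contains an exit edge.

**Lemma 2.2.** *If $h\ge r\ell$, then an $r$-round protocol of cost $C$ outputs $\sigma$ with probability at most $2^{r\ell-h}+r\sqrt{nC2^{-\ell}}$.*

*Proof.* We use induction on $r$, following the round-elimination method of [1, 2]. The case $r=0$ is clear. For $r\ge1$ we may assume that the protocol is deterministic.

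Let $W$ consist of $\sigma_{\le\ell}$ and the labels of the first $\ell$ exit edges. Let $V_i$ be the labels of player $i$ on the top $\ell$ levels. For $u\in\{0,1\}^\ell$, let $X_i^u$ be her labels below $u$, and put $X_i^*=X_i^{\sigma_{\le\ell}}$. Then $Z=(\sigma_{>\ell},X_1^*,\dots,X_n^*)$ has law $\mathcal P_{h-\ell}(\nu)$ and is independent of $W$.

Given $(W,Z)$, the remaining parts of the inputs are independent across players, with laws that depend only on $W$. Let $\Pi=(\Pi_1,\dots,\Pi_n)$ be the first-round messages. Since $\Pi_i$ is a function of $X_i$, we get two facts.

(a) Given $(W,Z)$, the messages are independent, and the law of $\Pi_i$ depends only on $(W,X_i^*)$.

(b) Given $(W,Z,\Pi)$, the inputs are independent, and the law of $X_i$ depends only on $(W,X_i^*,\Pi_i)$.

We claim that
$$\begin{aligned}\mathbb I(\Pi;Z\mid W)&\le\sum_i\mathbb I(\Pi_i;X_i^*\mid W)\le\sum_i\mathbb I(\Pi_i;X_i^*\mid\sigma_{\le\ell},V_i)\\&=\sum_i2^{-\ell}\sum_u\mathbb I(\Pi_i;X_i^u\mid V_i)\le nC2^{-\ell}.\end{aligned}$$
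The first step follows from (a) and subadditivity of entropy. The second holds because $X_i^*$ is independent of $(W,V_i)$, and this pair carries the same information as $(\sigma_{\le\ell},V_i)$. The third holds because $\sigma$ is independent of $X_i$. The last holds because the $X_i^u$ are independent given $V_i$, so their informations add up to at most the entropy of $\Pi_i$.

We now build an $(r-1)$-round protocol for $\mathcal P_{h-\ell}(\nu)$. The players sample $(W,\Pi)$ publicly and treat their own instance as $Z$. Each completes her input privately according to (b), or arbitrarily if the conditioning event is null. They then run the original protocol from its second round and output the last $h-\ell$ bits of its answer.

If $(W,\Pi,Z)$ had its true joint law, this would be an exact simulation. By Pinsker's inequality, the success probability drops by at most $\sqrt{nC2^{-\ell}}$. The induction hypothesis finishes the proof. ∎

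**Corollary 2.3.** *Suppose $n\le m$ and $10(r+2)L\le h\le m$. After an $r$-round protocol of cost $C$, any fixed player guesses $\sigma$ with probability at most $1/m$.*

*Proof.* Let her announce her guess in one more round. The new protocol has cost at most $mC$. Lemma 2.2 with $\ell=10L$ bounds the probability by $m^{-10}+m\cdot m^{-4}\le1/m$. ∎

## 3 Warm Up: A Lower Bound for XOS Bidders

This section introduces the exchange principle in its simplest form.

**Theorem 1.** *Every $r$-round mechanism of cost $C$ that is truthful in expectation, for $m$ items and at least $m^{2/3}$ XOS bidders, has ratio $\Omega\big(m^{1/3}/(r^{4/3}L^4)\big)$.*

### 3.1 A Hard Input Distribution for XOS Bidders

Set
$$h=10(r+2)L,\quad B=\lfloor(m/h)^{1/3}\rfloor,\quad n=B^2,\quad k=hB,\quad w=8L^2h.$$
We may assume that $B\ge2$, since otherwise the claimed bound is $O(1)$. We use $n$ bidders and $nk\le m$ items.

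> **Distribution $\mathcal D_{\mathrm{xos}}$.**
>
> 1. Sample $\mathcal P_h(\nu)$, where a label is a list of $B$ independent uniform items.
> 2. Give each bidder $i$ an independent list $T_i$ of $k$ independent uniform items. Let $t_i(S)$ be the number of entries of $T_i$ that lie in $S$.
> 3. Let $g_i(S)$ be the maximum, over all leaves $z$, of the number of edges $e$ on the path to $z$ whose list $X_i(e)$ meets $S$.
> 4. Set $v_i=t_i+w\,g_i$.

The function $g_i$ is a maximum of coverage functions, so $v_i$ is XOS. Giving each item to a bidder who has it in her list $T_i$ shows that $\mathbb E[\mathrm{OPT}]\ge nk/2$.

### 3.2 The Lower Bound for Distribution $\mathcal D_{\mathrm{xos}}$

Let $A_i$ be the bundle of bidder $i$, and put $x_i=t_i(A_i)/k$. We show that a bidder with large $x_i$ is rarely left with $g_i(A_i)<h$.

**Lemma 3.1.** *For every bidder $i$ and every integer $1\le d\le B$,*
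$$\Pr\big(x_i\ge L/d\ \text{ and }\ g_i(A_i)<h\big)\le2hd\left(\frac{\mathbb E[x_i]}w+\frac1B\right).$$

*Proof.* We drop the index $i$. Choose $h$ disjoint sets of $d$ positions in $T$ uniformly at random, one for each special edge. Exchange the entries of each set with those in $d$ uniformly chosen positions of that edge's list. Let $v'=t'+wg'$ be the resulting valuation.

All entries involved are independent and uniform, given $\sigma$ and the other bidders' inputs. Hence $v'$ and $v$ have the same conditional law, and (1) gives $\mathbb E[v'(A)-v(A)]\le0$.

Now fix the instance and $A$, and take expectations over the exchange alone.

- The additive part satisfies $\mathbb E[t'(A)]\ge t(A)-hdx$.
- Take a leaf attaining $g(A)$. In each list on its path that meets $A$, mark one entry that lies in $A$. Each marked entry is removed with probability at most $d/B$. Hence $\mathbb E[(g(A)-g'(A))_+]\le hd/B$.
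- If $x\ge L/d$, then every special list receives an item of $A$ with probability at least $1-h(1-x)^d\ge1-he^{-L}\ge1/2$. In that case $g'(A)=h$.

Combining these estimates gives
$$0\ \ge\ -hd\,\mathbb E[x]-\frac{whd}B+\frac w2\Pr\big(x\ge L/d,\ g(A)<h\big).\qquad∎$$

**Claim 3.2.** $\sum_i\Pr(g_i(A_i)=h)\le2hB$.

*Proof.* Bidder $i$ can compute a leaf $z_i$ attaining $g_i(A_i)$. By Corollary 2.3, $\Pr(z_i=\sigma)\le1/m$. If $g_i(A_i)=h$ and $z_i\ne\sigma$, then $A_i$ contains an item from the list of an exit edge. There are at most $hB$ such items, and the bundles are disjoint. So the sum is at most $n/m+hB$. ∎

*Proof of Theorem 1.* Let $d$ range over the powers of two in $[1,B]$. There are at most $L$ of them. By considering the least $d$ with $x_i\ge L/d$, if there is one, we get
$$x_i\le\frac{2L}B+\sum_d\frac{2L}d\,\mathbf 1[x_i\ge L/d].$$
Use this bound when $g_i(A_i)<h$, and use $x_i\le1$ otherwise. Lemma 3.1 gives
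$$\mathbb E[x_i]\le\Pr(g_i(A_i)=h)+\frac{2L}B+4L^2h\left(\frac{\mathbb E[x_i]}w+\frac1B\right).$$
Since $w=8L^2h$, it follows that $\mathbb E[x_i]\le2\Pr(g_i(A_i)=h)+12L^2h/B$. By Claim 3.2 and $n=B^2$, we have $\sum_i\mathbb E[x_i]\le16nL^2h/B$. The expected welfare is therefore at most
$$k\sum_i\mathbb E[x_i]+nwh\le\frac{24\,nkL^2h}B.$$
The ratio is at least $B/(48L^2h)$, which gives the stated bound. ∎

## 4 Main Result: A Lower Bound for Submodular Bidders

**Theorem 2.** *There is a constant $c>0$ such that the following holds. Every universally truthful $r$-round mechanism of cost $C$, for $m$ items and at least $m^{3/16}$ submodular bidders, with $r\log(mC)\le c\,m^{1/160}$, has ratio $\Omega(m^{1/160})$.*

Let $h=\lfloor m^{1/160}\rfloor$. We may assume that $h$ is large and, after discarding items, that $m=h^{160}$. For small $c$, the hypothesis gives $10(r+2)L\le h$. Set
$$n=h^{30},\qquad k=m/n=h^{130},\qquad s=h^{101},\qquad b=h^6s.$$
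All implied constants in this section are absolute.

### 4.1 A Hard Input Distribution for Submodular Bidders

We first describe a bidder informally. Her welfare comes mainly from a set $T$ of about $k$ items. She also has $h$ *switches*, each with two sides. She suffers a very large loss unless she holds about $b$ items from at least one side of every switch.

The sides she fills spell out a leaf $z$. She suffers a smaller loss unless she also holds items from a block $Z_e$ for each edge $e$ on the path to $z$.

She could remove this second loss by filling both sides of a switch, or by taking many items from the pool that contains the blocks. But each item outside the switches and the pool is worth at least one unit to her. The exchange argument will turn this into an opportunity cost that excludes both remedies.

> **Distribution $\mathcal D_{\mathrm{sub}}$.**
>
> 1. Sample $\mathcal P_h(\nu)$, where a label is a subset of $M$ containing each item independently with probability $\eta=4h^{-31}$.
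> 2. For each bidder $i$ independently, put each item independently into at most one of the following *classes*:
>    - $T$, with probability $1/n$;
>    - $R$, with probability $h^4/n$;
>    - $B_{t,a}$, for $t\in[h]$ and $a\in\{0,1\}$, with probability $\beta=4hb/m$ each.
> 3. Put $U=R\cup\bigcup_{t,a}B_{t,a}$, $\ Z_e=R\cap X_i(e)$, and $x_{t,a}(S)=|S\cap B_{t,a}|/b$. Define
> $$Q(S)=\sum_{t=1}^h(1-x_{t,0}(S))_+\,(1-x_{t,1}(S))_+,$$
> $$D(S)=\sum_{\text{edges }e}\exp\Big(-\frac{|S\cap Z_e|}s-h\sum_{t\le|e|}x_{t,1-e_t}(S)\Big).$$
> 4. Let $\Phi(y)=y$ for $y\le2h$, and $\Phi(y)=2h\big(1+\ln\frac y{2h}\big)$ for $y>2h$. Define
> $$G(S)=h^{27}s\,Q(S)+h^5s\,\Phi(D(S)),\qquad F(S)=e^{-|S\cap U|/(h^{10}s)}\,G(S).$$
> 5. The valuation of bidder $i$ is
> $$v_i(S)=h\,|S\cap T|+|S\setminus U|+F(\emptyset)-F(S).$$

The sum $D$ has exponentially many terms, and $\Phi$ reduces its contribution to polynomial size. Applying $\Phi$ may break submodularity. The exponential factor in $F$ repairs it.

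**Lemma 4.1.** *Each $v_i$ is monotone and submodular, with all marginal values at most $2h^{21}$. Moreover, $F(\emptyset)$ is a constant that is at most $k$.*

*Proof.* The functions $Q,D,G,F$ are nonnegative and non-increasing, so $v_i$ is monotone. For distinct $j,j'\notin S$, write
$$\Delta f=f(S+j+j')-f(S+j)-f(S+j')+f(S).$$
We must show that $\Delta F\ge0$. Since $F$ depends only on $S\cap U$, assume $j,j'\in U$.

First, $\Delta Q\ge0$. For two items on the same side of a switch, this is the convexity of $(1-x)_+$. For items on opposite sides, $\Delta Q$ is a product of two nonpositive differences. In all other cases $\Delta Q=0$.

Next, extend $D$ to $[0,1]^M$ by reading each intersection size as a linear form. Every term of $D$ is then $e^{-\lambda}$ for a linear form $\lambda$ with coefficients in $[0,1/s]$. Hence $|\partial_jD|\le D/s$ and $\partial_j\partial_{j'}D\ge0$. The derivative $\Phi'$ is positive and Lipschitz, with $y\Phi'(y)\le2h$, and $y^2\Phi''(y)\ge-2h$ for $y\ne2h$. By the chain rule and integration,
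$$\Delta(\Phi\circ D)\ge-2h/s^2,\qquad\Phi(D(S))-\Phi(D(S+j))\le2h/s.$$

Let $q=e^{-1/(h^{10}s)}$. Direct expansion gives
$$e^{|S\cap U|/(h^{10}s)}\Delta F=q^2\Delta G+q(1-q)\big(2G(S)-G(S+j)-G(S+j')\big)+(1-q)^2G(S).\tag{2}$$
The middle term is nonnegative. There are two cases.

*Case $D(S)\le2h$.* Then $\Phi\circ D=D$ on all supersets of $S$. So $\Delta G\ge0$, and (2) is nonnegative.

*Case $D(S)>2h$.* Suppose every switch had a side with $x_{t,a}(S)\ge1/2$. The edges of any depth $d$ would then contribute to $D(S)$ at most
$$\prod_{t\le d}\big(e^{-hx_{t,0}(S)}+e^{-hx_{t,1}(S)}\big)\le(1+e^{-h/2})^h\le2,$$
a contradiction. So some switch has both sides below $1/2$, and $Q(S)\ge1/4$. Therefore
$$(1-q)^2G(S)\ge\frac1{4h^{20}s^2}\cdot\frac{h^{27}s}4=\frac{h^7}{16s},\qquad\text{while}\qquad\Delta G\ge-\frac{2h^6}s.$$
Again (2) is nonnegative.

Finally, $F(\emptyset)=h^{28}s+h^5s\,\Phi(2^{h+1}-2)\le2h^{28}s\le k$. Adding one item lowers $F$ by at most
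$$\frac{F(\emptyset)}{h^{10}s}+\frac{h^{27}s}b+h^5s\cdot\frac{2h}s\le2h^{18}+h^{21}+2h^6.$$
It raises the rest of $v_i$ by at most $h+1$. ∎

### 4.2 The Lower Bound for Distribution $\mathcal D_{\mathrm{sub}}$

It suffices to bound the expected welfare of each deterministic truthful mechanism on $\mathcal D_{\mathrm{sub}}$. Fix one, and fix a bidder $i$. Let $S=A_i$ be her bundle. We call her *served* if
$$k/h\le|S\cap T|\le2k\qquad\text{and}\qquad|S|\le hk.$$
Let $P$ be the union of the labels of the exit edges. We will show that a served bidder almost always either learns $\sigma$ or holds many items of $P$.

**Tags.** Condition on $\sigma$, on the other bidders' inputs, and on $X_i(e)$ for all non-special edges $e$. The *tag* of an item records its class and its membership in $X_i(e)$ for the $h$ special edges. The $m$ tags are independent with a common law $\mu$, and they determine $v=v_i$.

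We use the name of a class also for the set of tags in that class. Let $R_t$ be the set of tags of class $R$ that belong to the label of the $t$-th special edge and of no other special edge. These sets are disjoint, and
$$\mu(R_t)=(h^4/n)\,\eta(1-\eta)^{h-1}\ge2h^2s/m.$$

**Exchanges.** For $z\in\{0,1\}^h$ and $\delta\in\{1,h^{-5}\}$, we define a coupling of $\mu$ with itself by moving probability mass. In steps 1–3, mass is taken from and placed in each set in proportion to $\mu$.

> **Exchange $(z,\delta)$.**
>
> 1. For each $t$, move mass $(1-\delta)\beta$ from $B_{t,z_t}$ to $B_{t,\sigma_t}$, and mass $\delta\beta$ from $T$ to $B_{t,\sigma_t}$.
> 2. For each $t$, move mass $2h^2s/m$ from $T$ to $R_t$.
> 3. Leave the rest of the mass of $T$ in $T$.
> 4. Couple the remaining source mass and the remaining target mass independently.

Steps 1 and 2 take mass $\theta/m$ out of $T$, where
$$\theta=(4\delta h^8+2h^3)s.$$
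This is possible because $\theta\le k$. Step 4 handles mass at least $1/2$. An item moved in step 4 therefore lands in $U$ with probability at most $2\mu(U)\le4h^4/n$.

To apply an exchange, we redraw the tag of each item independently from the coupling, given its old tag. We mark the resulting objects with primes. The new tags are again independent with law $\mu$, so $v'$ has the same law as $v$.

Call $(z,\delta)$ *admissible* if $x_{t,z_t}(S)\ge1-\delta$ for every $t$.

**Lemma 4.2.** *With probability at least $1-1/n$, the following holds. If bidder $i$ is served, then every admissible $(z,\delta)$ satisfies*
$$|S\cap U|-(1-\delta)\sum_t|S\cap B_{t,z_t}|+F(S)=O\big((\delta h^9+h^4)s\big).\tag{3}$$

*Proof.* Apply each of the $2^{h+1}$ exchanges to the original tags.

*No exchange raises the value of $S$ by much.* The value of a bundle does not depend on the tags of items outside it. By Lemma 4.1, changing one tag therefore changes the value of any bundle by at most $2h^{21}$. By (1), used in both directions, it changes the profit by at most the same amount. Proposition 2.1 gives
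$$\Pr\big(|\pi(v)-\mathbb E\pi(v)|\ge h^4s\big)\le2e^{-h^8/2}.$$
The same holds for each $v'$, with the same mean. By a union bound and (1), with probability at least $1-1/(2n)$, all exchanges satisfy
$$v'(S)-v(S)\le2h^4s.\tag{4}$$

*The effect of an exchange on $S$.* Fix the original tags, and hence $S$, and suppose the bidder is served. Moving mass $a$ out of $T$ moves $an|S\cap T|$ items of $S$ in expectation. This number lies between $am/h$ and $2am$. Step 4 puts at most $hk\cdot4h^4/n=4h^4s$ items of $S$ into $U'$ in expectation. Thus
$$\begin{aligned}
\mathbb E|S\cap T'|&\ge|S\cap T|-2\theta,\\
\mathbb E|S\cap U'|&\le(1-\delta)\textstyle\sum_t|S\cap B_{t,z_t}|+2\theta+4h^4s,\\
\mathbb E|S\cap B'_{t,\sigma_t}|&\ge(1-\delta)|S\cap B_{t,z_t}|+4\delta b&&\text{for all }t,\\
\mathbb E|S\cap Z'_e|&\ge2hs&&\text{for all special }e.
\end{aligned}$$
By Proposition 2.1, each count differs from its mean by $s$ or more with probability at most $2e^{-2h^{42}}$. So with probability at least $1-1/(2n)$, all counts are within $s$ of their means, for all exchanges. Assume this and (4).

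Let $(z,\delta)$ be admissible. Since $\delta b\ge hs$, for every $t$ we have
$$|S\cap B'_{t,\sigma_t}|\ge(1-\delta)^2b+4\delta b-s\ge b.$$
Hence $Q'(S)=0$.

Moreover, every term of $D'(S)$ is at most $e^{-h}$. For a special edge, this follows from $|S\cap Z'_e|\ge hs$. Any other edge $e$ has a position $t$ with $1-e_t=\sigma_t$, and $x'_{t,\sigma_t}(S)\ge1$. Therefore $F'(S)\le h^5s\cdot2^{h+1}e^{-h}\le s$.

Now substitute these estimates into
$$v'(S)-v(S)=h\big(|S\cap T'|-|S\cap T|\big)+|S\cap U|-|S\cap U'|+F(S)-F'(S).$$
By (4), the left side of (3) is $O(h\theta+h^4s)$, as claimed. ∎

**Lemma 4.3.** *Suppose bidder $i$ is served and (3) holds for all admissible pairs. For each $t$, let $z_t$ be the side of switch $t$ that contains more items of $S$, with ties broken toward $0$. Then $z=\sigma$ or $|S\cap P|\ge s$.*

*Proof.* The pair $(z,1)$ is always admissible, so $|S\cap U|+F(S)=O(h^9s)$. The exponential factor in $F(S)$ is therefore at least $1/2$. This gives $G(S)\le2F(S)$ and $Q(S)=O(h^{-18})$.

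By the choice of $z_t$, we have $(1-x_{t,z_t}(S))_+^2\le Q(S)$. Hence $(z,h^{-5})$ is admissible too. For this pair, (3) yields
$$\sum_t|S\cap B_{t,1-z_t}|+F(S)=O(h^4s).$$
It follows that $h\sum_tx_{t,1-z_t}(S)=O(1/h)$. It also follows that $\Phi(D(S))=O(1/h)$, and so $D(S)=O(1/h)$.

If $z\ne\sigma$, let $e$ be the exit edge on the path to $z$. Its term in $D(S)$ shows that
$$\exp\big(-|S\cap Z_e|/s-O(1/h)\big)\le D(S)=O(1/h).$$
For large $h$, this forces $|S\cap Z_e|\ge s$. Since $Z_e\subseteq P$, the lemma follows. ∎

*Proof of Theorem 2.* We first count the served bidders. Each of them falls into one of three cases.

- The event of Lemma 4.2 fails. In expectation, this happens for at most one bidder.
- Her leaf $z$ equals $\sigma$. She can compute $z$ at the end of the protocol. By Corollary 2.3, this happens for at most one bidder in expectation.
- She holds at least $s$ items of $P$. Since $\mathbb E|P|\le h\eta m=4k$, this happens for at most $4k/s=4n/h$ bidders in expectation.

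So the expected number of served bidders is $O(n/h)$.

Write $T_i$ for the class $T$ of bidder $i$. Except with exponentially small probability, $|T_i|\le2k$ for all $i$. At most $n/h$ bidders receive more than $hk$ items. Every other unserved bidder then has $|A_i\cap T_i|<k/h$. Consequently,
$$\mathbb E\sum_i|A_i\cap T_i|\le nk/h+2k\cdot O(n/h)=O(m/h).$$
By Lemma 4.1, the welfare is at most $h\sum_i|A_i\cap T_i|+m+nk$. Its expectation is $O(m)$.

On the other hand, $\mathbb E[\mathrm{OPT}]\ge h\,\mathbb E|\bigcup_iT_i|\ge hm/2$. The ratio is therefore $\Omega(h)$. ∎

**Remark 4.4.** The theorem does not rely on high numerical precision. The function $\hat v(S)=\lfloor m^2v(S)\rfloor+|S|(2m-|S|)$ is monotone, integer-valued and polynomially bounded. It is submodular, because rounding raises a second difference by less than 2 and the last term lowers it by 2. Since $|\hat v/m^2-v|\le1$, the same proof applies to these valuations.

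## 5 A Mechanism for Gross Substitutes Bidders

**Theorem 3.** *Let $r\ge1$ and $n,m\ge2$. For gross substitutes bidders, there is a universally truthful mechanism with at most $r+2$ rounds and ratio $O(r^2n^{1/r}\log n\log m)$. Each bidder sends at most one value in the first round and at most $m$ bits in each later round.*

With $r=\Theta(\log n/\log\log n)$, the ratio is $O(\log^4n\log m)$.

For a price $p\ge0$, let
$$u_i(O)=\max_{S\subseteq O}\big(v_i(S)-p|S|\big)$$
be the utility of bidder $i$ when she is offered the items of $O$ at price $p$ each.

**Fact 5.1.** *If $v_i$ is gross substitutes, then $u_i$ is monotone and submodular.*

Indeed, Ausubel and Milgrom [5] show that for a gross substitutes valuation, the function $q\mapsto\max_S(v_i(S)-\sum_{j\in S}q_j)$ is submodular on the lattice $\mathbb R_+^M$. Fact 5.1 follows by taking price $p$ on $O$ and a prohibitive price elsewhere.

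### 5.1 A Parallel Sale at a Fixed Price

Order the bidders by index, and let $H_n=\sum_{a=1}^n1/a$.

> **Mechanism $\mathrm{Sale}(p)$.**
>
> 1. Make the following independent public random choices.
>    - Pick a last stage $t^*\in[r]$ uniformly.
>    - *Withhold* each item with probability $1/2$. Otherwise assign it to a uniform stage in $[r]$.
>    - For each item $j$, pick $\rho_j\in[n]$ with $\Pr(\rho_j=a)=1/(aH_n)$.
> 2. Set $O_i^0=\emptyset$. For $t=1,\dots,t^*$, use one round as follows.
>    - Each bidder $i$ declares *interest* in the items $j$ of stage $t$ with $u_i(O_i^{t-1}+j)>u_i(O_i^{t-1})$.
>    - An item $j$ of stage $t$ is *offered* to $i$ if exactly $\rho_j-1$ bidders before $i$ declared interest in it. Adding these items to $O_i^{t-1}$ gives $O_i^t$.
>    - An item is *reserved* for $i$ if it is offered to her and she declared interest in it.
> 3. In one last round, each bidder buys a utility-maximizing subset of her reserved items, at price $p$ each.

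An item may be offered to many bidders. It is reserved only for the $\rho_j$-th interested bidder, so the allocation is feasible.

**Lemma 5.2.** *$\mathrm{Sale}(p)$ is universally truthful, and an honest bidder $i$ obtains utility $u_i(O_i^{t^*})$.*

*Proof.* Fix the coins. By induction on $i$, the sets $O_i^t$ depend only on the valuations of the bidders before $i$. Whatever bidder $i$ reports, she buys a subset of $O_i^{t^*}$, so her utility is at most $u_i(O_i^{t^*})$.

Suppose she is honest, and let $R^t$ be the set of items reserved for her in stages $1,\dots,t$. We show by induction that $u_i(R^t)=u_i(O_i^t)$. The induction hypothesis says that $O_i^{t-1}$ adds nothing to $R^{t-1}$. By submodularity it adds nothing to $R^t$. Each item of $O_i^t\setminus(O_i^{t-1}\cup R^t)$ adds nothing to $O_i^{t-1}$, and hence nothing to any superset. Thus
$$u_i(R^t)=u_i(R^t\cup O_i^{t-1})=u_i(O_i^t).\qquad∎$$

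Fix an optimal allocation $(A_i^*)$ of the whole market. Since the valuations are XOS, there are numbers $a_j\ge0$ with $v_i(S)\ge\sum_{j\in S}a_j$ for all $S\subseteq A_i^*$, with equality for $S=A_i^*$. Let $J_p$ be the set of items with $a_j\ge2p$ whose owner in this allocation takes part in the sale.

**Lemma 5.3.** *The expected welfare of $\mathrm{Sale}(p)$ is at least $p|J_p|/(2r^2n^{1/r}H_n)$.*

*Proof.* For $j\in J_p$, consider the *reference run* in which $j$ is withheld and all $r$ stages are executed. Let $I_t$ be the set of bidders with $u_i(O_i^t+j)>u_i(O_i^t)$ in that run. By submodularity, $I_0\supseteq\dots\supseteq I_r$. Call $j$ *contested* if $I_r\ne\emptyset$. The reference run is independent of $t^*$, of $\rho_j$, and of the assignment of $j$.

*Contested items yield revenue.* If $j$ is contested, then some $t\in[r]$ has $|I_t|\ge n^{-1/r}|I_{t-1}|$. With probability $1/(2r^2)$, item $j$ is assigned to stage $t$ and $t^*=t$. In that case, the actual run agrees with the reference run on all other items through stage $t$. The bidders who declare interest in $j$ are exactly those of $I_{t-1}$.

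Each of them gets the reservation with probability at least $1/(|I_{t-1}|H_n)$. So it goes to a member $i$ of $I_t$ with probability at least $n^{-1/r}/H_n$. In the actual run, this bidder has $u_i(O_i^t)>u_i(O_i^t\setminus\{j\})$. By Lemma 5.2 she must buy $j$. Hence the expected revenue is at least
$$\frac p{2r^2n^{1/r}H_n}\sum_{j\in J_p}\Pr(j\text{ is contested}).$$

*Uncontested items yield utility.* Suppose $t^*=r$. Let $N_i$ be the set of items in $J_p\cap A_i^*$ that are withheld and uncontested. For each of them the reference run is the actual run, so it adds nothing to $O_i^r$. By submodularity,
$$u_i(O_i^r)=u_i(O_i^r\cup N_i)\ge v_i(N_i)-p|N_i|\ge p|N_i|.$$
The expected total utility is therefore at least $\frac p{2r}\sum_{j\in J_p}\Pr(j\text{ is uncontested})$.

Welfare is revenue plus utility, so adding the two bounds proves the lemma. ∎

### 5.2 Choosing the Price

*Proof of Theorem 3.* Put each bidder in a sample independently with probability $1/2$. In the first round, the sampled bidders report $v_i(M)$. Let $V$ be the largest report, or $0$ if the sample is empty.

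With probability $1/2$, sell $M$ as one bundle by a second-price auction among the sampled bidders. Otherwise, pick $p$ uniformly from $\{V/2^a:1\le a\le\lceil\log m\rceil+1\}$ and run $\mathrm{Sale}(p)$ on the unsampled bidders. They have no influence on $p$, so Lemma 5.2 shows that the mechanism is universally truthful.

Fix a bidder $i^*$ with the largest value for $M$. Condition on $i^*$ being sampled, which has probability $1/2$. The second-price auction then has welfare $V$, and all $a_j\le V$.

The items of $A_{i^*}^*$ and the items with $a_j<V/m$ together contribute at most $2V$ to $\mathrm{OPT}$. For each other item, some candidate price lies in $(a_j/4,a_j/2]$, and the item's owner is unsampled with probability $1/2$. Hence
$$\mathbb E\sum_pp|J_p|\ge(\mathrm{OPT}-2V)/8.$$
If $V\ge\mathrm{OPT}/4$, the second-price auction gives a constant ratio. Otherwise, Lemma 5.3 gives expected welfare $\Omega\big(\mathrm{OPT}/(r^2n^{1/r}\log n\log m)\big)$. ∎

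## 6 Conclusion

With polynomial communication and no incentives, logarithmically many rounds give a polylogarithmic approximation for all subadditive bidders. We showed that universally truthful mechanisms can match this guarantee for gross substitutes, but need polynomially many rounds for submodular bidders. For XOS bidders, polynomially many rounds are needed even under truthfulness in expectation.

One case remains open: can a mechanism that is truthful in expectation achieve a polylogarithmic ratio for *submodular* bidders in polylogarithmically many rounds? The proof of Theorem 2 chooses its exchange after seeing the bundle, so it does not apply to lotteries. We also do not know the right exponents in Theorems 1 and 2.
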